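\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{problemsetting}{Problem Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\feps}{\epsilon_{\mathrm f}}
\newcommand{\of}{\overline f}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Step}{Step}
\DontPrintSemicolon

\begin{document}

\title{Noise-Tolerant Regularized Quasi-Newton Methods:\\ Optimal Complexity Without Global Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamaguchi, Marumo, and Takeda proved that a regularized quasi-Newton method finds an $\eps$-stationary point in $\cO(\eps^{-2})$ iterations when gradients are exact and function values carry persistent errors. Their theorem needs global $L$-smoothness and uniform spectral bounds on the Hessian approximations. Its constant is quadratic in the initial gap $\Delta$ and the noise level $\delta$, and at least quartic in $L$.

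For the same oracle, we give a deterministic method satisfying $\sum_k\norm{\nabla f(x_k)}^2\le 32L(\Delta+16\delta)$, with arbitrary positive semidefinite Hessian approximations and no knowledge of $L$ or $\Delta$. This is one case of a theorem for continuously differentiable functions, which also covers H\"older, generalized, and local smoothness. With a different step rule, the complexity improves to $\cO((\Delta+\delta)L^{1/2}H^{1/4}\eps^{-7/4})$ for $H$-Lipschitz Hessians.

We also determine the best possible dependence on the noise. A deterministic method that is not given $L$ or $\Delta$ can achieve $\cO(L\Delta\Psi(\delta/\Delta)\eps^{-2})$ if and only if $\sum_j1/\Psi(2^j)<\infty$.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\underset{x\in\R^n}{\mathrm{minimize}}\quad f(x)
\end{equation}
for a continuously differentiable, possibly nonconvex function $f$. The gradient is available, but the value $f(x)$ is observed only through an approximation $\of(x)$ whose error does not vanish, as happens in low-precision arithmetic. We seek an $\eps$-stationary point, that is, a point with $\norm{\nabla f(x)}\le\eps$. We write $\Delta$ for the initial optimality gap and $\delta$ for the size of the errors.

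With exact values, backtracking \cite{armijo} solves this problem for $L$-smooth $f$ in $\cO(L\Delta\eps^{-2})$ iterations, which is optimal \cite{carmon}. It does not need to know $L$, and it continues to work when no global $L$ exists.

With inexact values, the available remedies give up part of this guarantee. Relaxed acceptance tests \cite{bcs,sun} certify accuracy only down to a noise-dependent level. Objective-function-free optimization (OFFO) \cite{ward,gratton,recipe} reaches any accuracy, but the cited bounds depend suboptimally on $L$ and $\Delta$ unless the method is tuned. Hamaguchi, Marumo, and Takeda \cite{hmt} switch between the two remedies within a quasi-Newton method. Their main theorem states that the average of the first $k$ squared gradient norms is $\cO(1/k)$. It inherits the smoothness assumption and the large constants of the OFFO analysis.

It is therefore natural to ask whether inexact values can provide the full guarantee of backtracking. The obstacle is that a useful step decreases $f$ by about $\eps^2/L$, which is invisible once $\eps^2\ll L\delta$.

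We answer this question by testing many steps at once. Each step has a target decrease. We add up the targets until their sum is large enough to be checked, and then we either confirm all the steps or discard them and halve the targets. The work lost in this way forms a geometric series. This leads to three results.
\begin{itemize}
\item Theorem~\ref{thm:main} removes the smoothness and spectral assumptions of \cite[Theorem~1]{hmt}. Under $L$-smoothness it gives the same conclusion with the constant $32L(\Delta+16\delta)$, which is optimal up to a universal factor when $\delta=\cO(\Delta)$.
\item Theorem~\ref{thm:acc} lowers the exponent of $1/\eps$ from $2$ to $(4+3\nu)/(2+2\nu)$ when the Hessian is also $\nu$-H\"older continuous. It uses the same test with momentum steps.
\item Theorem~\ref{thm:noise} characterizes the attainable dependence on $\delta/\Delta$. A factor $\log^{1+s}(\delta/\Delta)$ is attainable for every $s>0$, and a factor $\log(\delta/\Delta)$ is not.
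\end{itemize}

\subsection{Comparison With Related Work}

\begin{table}[t]
\centering
\caption{Guarantees for nonconvex problems. A dash means that the cited analysis does not give the property. ``Linear'' means a bound $\cO(L(\Delta+\delta)\eps^{-2})$ for all $\eps>0$ on $L$-smooth functions.}
\label{tab:comparison}
\small
\begin{tabular}{lccccc}
\toprule
Method & Noisy $f$ & Any $\eps$ & $L$ unknown & Linear & No global $L$\\
\midrule
Backtracking \cite{armijo,okazaki} & -- & \checkmark & \checkmark & \checkmark & \checkmark\\
Gradient descent with step $1/L$ & \checkmark & \checkmark & -- & \checkmark & --\\
Relaxed tests \cite{bcs,sun} & \checkmark & -- & \checkmark & -- & --\\
OFFO \cite{ward,gratton,recipe} & \checkmark & \checkmark & \checkmark & -- & --\\
Hamaguchi et al.\ \cite{hmt} & \checkmark & \checkmark & \checkmark & -- & --\\
Proposed (Algorithm~\ref{alg:main}) & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
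\bottomrule
\end{tabular}
\end{table}

We go through Table~\ref{tab:comparison} from the top. The first two rows need either exact values or the constant $L$. For $(L_0,L_1)$-smooth functions, Okazaki et al.\ \cite{okazaki} recently obtained $\widetilde\cO(\Delta(L_0\eps^{-2}+L_1\eps^{-1}))$ without knowing the constants, using exact values. Corollary~\ref{cor:classes} gives this rate under noise, with $\Delta+\delta$ in place of $\Delta$.

The relaxed line search and trust-region tests in \cite{bcs,sun} also allow gradient errors, which we do not treat. Even with exact gradients, their guarantees stop at gradient norms of order $\sqrt{L\delta}$. See \cite{survey} for a recent review.

Among OFFO methods, the higher-order regularization of Marumo and Takeda \cite{recipe} attains $\cO(\eps^{-2})$ for any choice of its parameter. It attains $\cO(L\Delta\eps^{-2})$ when that parameter is chosen from $L$ and $\Delta$. Under $(L_0,L_1)$-smoothness, the untuned function-free method of H\"ubler et al.\ \cite{huebler} has a bound exponential in $L_1$.

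The theorem of \cite{hmt} assumes $mI\preceq B_k\preceq MI$ for the Hessian approximations and proves
\begin{equation}\label{eq:old}
\sum_k\norm{\nabla f(x_k)}^2=\cO\bigl(\max\{ML_{\mathrm{ls}}F',\,(L_{\mathrm{ls}}F')^2\}\bigr),\qquad L_{\mathrm{ls}}=\max\{1,L/m\}.
\end{equation}
Here $F'$ contains $\Delta$, the noise level, and a term of order $M/L_{\mathrm{ls}}+L$ times a logarithm. We use their error model and their bound on the error of a difference of function values.

Several other ingredients of our method have earlier sources. Returning to a saved point after provisional steps is the watchdog technique \cite{watchdog,grippo}, and halving a target decrease appears in subgradient level methods \cite{goffin}. Our momentum step adapts the universal heavy-ball method of Marumo and Takeda \cite{heavyball}, which attains the rate of Theorem~\ref{thm:acc} with exact values; see also \cite{lilin}. Lower bounds under higher-order smoothness are given in \cite{zhou}, and smaller exponents are possible if dimension dependence is allowed \cite{jiang}. Theorem~\ref{thm:noise} measures a price of adaptivity in the spirit of \cite{price}. Its proof uses time sharing between runs, as in \cite{luby}, and one-dimensional resisting oracles, as in \cite{chewi}.

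\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:analysis} proves the main theorem. Sections~\ref{sec:acc} and~\ref{sec:noise} treat acceleration and the dependence on the noise. Section~\ref{sec:practical} discusses implementation choices, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Setting}\label{sec:prelim}

\subsection{Regularized Quasi-Newton Method}

Given $g=\nabla f(x)$, a symmetric matrix $B\succeq0$, and $\mu>0$, the regularized quasi-Newton direction is $-(B+\mu I)^{-1}g$. Its length is at most $\norm g/\mu$. For limited-memory matrices it can be computed from a compact representation \cite{kanzow}.

\subsection{Problem Setting}

Our oracle is that of \cite{hmt}.

\begin{problemsetting}
Gradients are exact. A number $0\le\feps<1$ is known such that every observed value satisfies
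\begin{equation}\label{eq:model}
|\of(x)-f(x)|\le\feps\max(1,|f(x)|).
\end{equation}
\end{problemsetting}

The errors may be adversarial. For two evaluated points $z$ and $y$, define the observed decrease and its error allowance by
\[
D(z,y)=\of(z)-\of(y),\qquad
E(z,y)=\frac{2\feps}{1-\feps}\max\bigl(1,\of(z),-\of(y)\bigr).
\]
We fix a tolerance $\eps\ge0$ and assume throughout that $\norm{\nabla f(x_0)}>\eps$.

\section{Proposed Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} calls a rule $\Step(x,q)$ that tries to decrease $f$ by $q$. Except in Section~\ref{sec:acc}, this rule is Algorithm~\ref{alg:step}.

A call of $\Step$ is a \emph{trial}. An \emph{iteration} is a trial of the main loop that is not rejected. We denote the starting point of iteration $k$ by $x_k$ and put $g_k=\nabla f(x_k)$. With Algorithm~\ref{alg:step}, each trial costs one function value, and only iterations require a new gradient.

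\begin{algorithm}[ht]
\caption{Noise-Tolerant Method With a Cumulative Decrease Test}\label{alg:main}
\KwIn{$x_0$, $\feps$, $\eps\ge0$, $p\in[0,2]$, and any $\tau_{\mathrm{in}}>0$}
\For{$\tau=\tau_{\mathrm{in}},2\tau_{\mathrm{in}},4\tau_{\mathrm{in}},\dots$}{
 $q\gets\tau\norm{\nabla f(x_0)}^p$, \ $y\gets\Step(x_0,q)$\;
 \lIf{$D(x_0,y)+E(x_0,y)<q$}{\textbf{break}}
}
$x\gets x_0$, \ $z\gets x_0$, \ $P\gets0$, \ $k\gets0$\;
\While{$\norm{\nabla f(x)}>\eps$}{
 $q\gets\tau\norm{\nabla f(x)}^p$, \ $y\gets\Step(x,q)$\;
 \eIf{$D(z,y)+E(z,y)<P+q$}{
  $x\gets z$, \ $P\gets0$, \ $\tau\gets\tau/2$ \tcp*{reject}
 }{
  $x_k\gets x$, \ $k\gets k+1$, \ $x\gets y$, \ $P\gets P+q$\;
  \If{$D(z,y)-E(z,y)\ge P/2$}{
   $z\gets y$, \ $P\gets0$ \tcp*{confirm}
  }
 }
}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Regularized Quasi-Newton Step With a Target Decrease}\label{alg:step}
\KwIn{$x$, $q>0$, and any symmetric $B\succeq0$, which may change at every call}
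$g\gets\nabla f(x)$, \ $\mu\gets\norm g^2/(4q)$\;
$\theta\gets\min\{1,\mu\norm g^2/(g^\top Bg)\}$, with $\theta=1$ if $g^\top Bg=0$\;
\Return{$x-(\theta B+\mu I)^{-1}g$}\;
\end{algorithm}

\paragraph{Computation of the Step:}
The target $q$ determines the regularization. The factor $\theta$ limits the model curvature along the gradient, and this replaces all spectral bounds on $B$.

\paragraph{Cumulative Decrease Test:}
The \emph{anchor} $z$ is the last confirmed point, and $P$ is the sum of the targets since leaving it. A rejection proves that some target was missed. A confirmation proves that half of the total was achieved. When the observed values prove neither, the step is kept provisionally.

\paragraph{Update of the Target:}
The first loop increases $\tau$ until a trial is rejected, so that a small input $\tau_{\mathrm{in}}$ does not slow the method. Afterwards $\tau$ changes only at rejections. We use $p=2$ to bound the sum of squared gradient norms and $p=0$ to bound the number of iterations.

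\section{Theoretical Analysis}\label{sec:analysis}

We now bound the work of Algorithm~\ref{alg:main}.

\subsection{Assumptions}

The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass:bounded}
The value $f^*=\inf_xf(x)$ is finite.
\end{assumption}

Define the gap, the noise level, and the nonstationary part of the initial sublevel set by
\begin{gather*}
\Delta=f(x_0)-f^*,\qquad
\delta=\frac{\feps}{1-\feps}\max(1,|f(x_0)|,|f^*|),\\
S_\eps=\{x: f(x)\le f(x_0),\ \norm{\nabla f(x)}>\eps\}.
\end{gather*}

Our bounds use a pointwise quantity in place of a smoothness constant. For $g=\nabla f(x)\ne0$, let $r(x)$ be the largest $r$ such that
\begin{equation}\label{eq:radius}
f(x+d)\le f(x)+g^\top d+\tfrac14\norm g\norm d\qquad\text{whenever }\norm d\le r.
\end{equation}
Set
\[
\sigma(x)=\tfrac14\norm g\,r(x),\qquad \sigma_\eps=\inf_{x\in S_\eps}\sigma(x).
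\]
Differentiability gives $r(x)>0$. Taking $d$ along $-g$ shows that $r(x)$ is finite and that $3\sigma(x)\le f(x)-f^*$. In particular, $\sigma_\eps\le\Delta$.

The next assumption is the smoothness condition of \cite{hmt}. We use it only where it is cited.

\begin{assumption}\label{ass:smooth}
There is $L>0$ such that $f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\norm{y-x}^2$ for all $x,y$.
\end{assumption}

It implies $r(x)\ge\norm{\nabla f(x)}/(2L)$, and hence
\begin{equation}\label{eq:sigmaL}
\sigma(x)\ge\norm{\nabla f(x)}^2/(8L).
\end{equation}

\subsection{Error Bound on Function Evaluations}

Part (i) below is \cite[Lemma~1]{hmt}, and part (ii) follows by the same argument.

\begin{lemma}\label{lem:error}
Let $f(z)\le f(x_0)$, let $y\in\R^n$, and write $D=D(z,y)$ and $E=E(z,y)$.
\begin{enumerate}
\item[(i)] If $f(y)\le f(z)$, then $f(z)-f(y)\le D+E$.
\item[(ii)] If $D\ge0$, then $f(z)-f(y)\ge D-E$.
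\item[(iii)] We have $E\le4\delta$ and $D+E\le\Delta+8\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pm f(x)>1$, then \eqref{eq:model} gives $\pm\of(x)\ge(1-\feps)(\pm f(x))$. Thus, for either sign,
\begin{equation}\label{eq:signs}
\max(1,\pm f(x))\le\frac{\max(1,\pm\of(x))}{1-\feps}.
\end{equation}
The model also gives
\begin{equation}\label{eq:diff}
|f(z)-f(y)-D|\le2\feps\max(1,|f(z)|,|f(y)|).
\end{equation}
In case (i), the maximum in \eqref{eq:diff} equals $\max(1,f(z),-f(y))$, so the right-hand side is at most $E$ by \eqref{eq:signs}. In case (ii), \eqref{eq:signs} bounds the right-hand side by $\frac{2\feps}{1-\feps}\max(1,|\of(z)|,|\of(y)|)$. This equals $E$ because $\of(y)\le\of(z)$.

For (iii), let $W=\max(1,|f(x_0)|,|f^*|)$. Since $f^*\le f(z)\le f(x_0)$, we have $\of(z)\le2W$. The map $t\mapsto-t+\feps\max(1,|t|)$ is decreasing and $f(y)\ge f^*$, so $-\of(y)\le2W$. Hence $E\le4\delta$. Finally, $D\le\Delta+E$ holds by (ii) if $D\ge0$, and trivially otherwise.
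\end{proof}

By part (ii), every confirmation satisfies
\begin{equation}\label{eq:confirm}
f(z)-f(y)\ge P/2.
\end{equation}
By induction, the true values at the anchors decrease, and Lemma~\ref{lem:error} applies to every trial.

\subsection{Backtracking Stage}

We first show that a small enough target is met.

\begin{lemma}\label{lem:step}
If $0<q\le\sigma(x)$, then Algorithm~\ref{alg:step} returns a point $y$ with $f(y)\le f(x)-q$.
\end{lemma}

\begin{proof}
Let $A=\theta B+\mu I$ and $d=-A^{-1}g$. Then $\norm d\le\norm g/\mu=4q/\norm g\le r(x)$. The choice of $\theta$ gives $g^\top Ag\le2\mu\norm g^2$. By the Cauchy--Schwarz inequality,
\[
-g^\top d=g^\top A^{-1}g\ge\frac{\norm g^4}{g^\top Ag}\ge\frac{\norm g^2}{2\mu}=2q.
\]
Now \eqref{eq:radius} gives $f(x+d)\le f(x)-2q+q$.
\end{proof}

The rest of the argument applies to any step rule. Call $\tau_*>0$ \emph{safe} if, for all $x\in S_\eps$ and $0<q\le\tau_*\norm{\nabla f(x)}^p$, the call $\Step(x,q)$ either returns $y$ with $f(y)\le f(x)-q$ or ends the run at an $\eps$-stationary point. Define
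\[
\overline\tau=\max\{\tau_{\mathrm{in}},\ 2(\Delta+8\delta)/\norm{g_0}^p\}.
\]

\begin{proposition}\label{prop:tau}
Let $\tau_*$ be safe. Then $\tau\le\overline\tau$ throughout, and $\tau>\tau_*/2$ in the main loop. The number of trials that are not iterations is at most
\begin{equation}\label{eq:extra}
2+\log_2(\overline\tau/\tau_{\mathrm{in}})+\max\{0,\log_2(\overline\tau/\tau_*)\}.
\end{equation}
\end{proposition}

\begin{proof}
The first loop doubles $\tau$ only if $q\le D+E\le\Delta+8\delta$, so $\tau\le\overline\tau$.

We claim that no trial with $\tau\le\tau_*$ is rejected. Since the last time $P$ was set to zero, the algorithm has moved from $z$ with a constant $\tau$. The inequality $f(x)\le f(z)-P$ holds at the start of this period. Whenever it holds at the start of a trial, we have $x\in S_\eps$, and safety gives $f(y)\le f(z)-P-q$ for the returned point. By Lemma~\ref{lem:error}(i) the trial is not rejected, and the inequality persists. The same argument with $x=z=x_0$ and $P=0$ applies to the first loop.

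Consequently, the main loop starts with $\tau>\tau_*$ and halves only values larger than $\tau_*$. Counting the doublings and halvings gives \eqref{eq:extra}.
\end{proof}

\subsection{Bounds for Confirmed and Unconfirmed Iterations}

A \emph{block} consists of the iterations between two consecutive assignments $P\gets0$, or after the last one. Let $K^{\mathrm c}$ be the set of iterations in blocks that end with a confirmation, and let $K^{\mathrm u}$ contain the others. Write $\tau_k$ for the value of $\tau$ in iteration $k$.

\begin{lemma}\label{lem:blocks}
For every $\tau>0$,
\[
\sum_{k\in K^{\mathrm c}}\tau_k\norm{g_k}^p\le2\Delta,
\qquad
\sum_{k\in K^{\mathrm u},\ \tau_k=\tau}\tau_k\norm{g_k}^p\le16\delta.
\]
\end{lemma}

\begin{proof}
At a confirmation, $P$ is the sum of $\tau_k\norm{g_k}^p$ over the block. Summing \eqref{eq:confirm} over successive anchors proves the first inequality.

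An unconfirmed block either ends with a halving of $\tau$ or is the last block. Each value of $\tau$ therefore has at most one such block. An iteration in it is neither rejected nor confirmed, so the updated $P$ satisfies
\[
P\le D+E<P/2+2E.
\]
Thus $P<4E\le16\delta$. This bounds every partial sum over the block, even if the block is infinite.
\end{proof}

\subsection{Global Convergence Rate}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Let $f$ be continuously differentiable and satisfy Assumption~\ref{ass:bounded}. Run Algorithm~\ref{alg:main} with Algorithm~\ref{alg:step} and arbitrary positive semidefinite matrices. If $\tau_*=\inf_{x\in S_\eps}\sigma(x)/\norm{\nabla f(x)}^p$ is positive, then the sum over all iterations satisfies
\[
\sum_k\norm{g_k}^p\le\frac{4(\Delta+16\delta)}{\tau_*}.
\]
In particular, the following statements hold.
\begin{enumerate}
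\item[(i)] With $p=0$ and $\sigma_\eps>0$, an $\eps$-stationary point is found within $4(\Delta+16\delta)/\sigma_\eps$ iterations.
\item[(ii)] With $p=2$ and under Assumption~\ref{ass:smooth}, any $k_{\max}$ initial iterations satisfy
\[
\frac1{k_{\max}}\sum_{k=0}^{k_{\max}-1}\norm{g_k}^2\le\frac{32L(\Delta+16\delta)}{k_{\max}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}, $\tau_*$ is safe. By Proposition~\ref{prop:tau}, the values of $1/\tau$ in the main loop form a geometric sequence with ratio $2$ and stay below $2/\tau_*$. Their sum is at most $4/\tau_*$. Lemma~\ref{lem:blocks} then gives
\[
\sum_{k\in K^{\mathrm c}}\norm{g_k}^p+\sum_{k\in K^{\mathrm u}}\norm{g_k}^p
\le2\Delta\cdot\frac2{\tau_*}+16\delta\cdot\frac4{\tau_*}.
\]
For $p=0$, the left-hand side counts the iterations. The other trials are finite in number by \eqref{eq:extra}, so the run terminates. For $p=2$, inequality \eqref{eq:sigmaL} gives $\tau_*\ge1/(8L)$.
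\end{proof}

In comparison with \eqref{eq:old}, part (ii) is free of $m$ and $M$ and is linear in $L$ and in $\Delta+\delta$. Exact values are admissible in \eqref{eq:model}, so the $\Omega(L\Delta\eps^{-2})$ lower bound of \cite{carmon} shows that the term $L\Delta$ is necessary. The input $\tau_{\mathrm{in}}$ enters only through the logarithmic number \eqref{eq:extra} of additional function values.

Part (i) applies to several classes at once, without telling the algorithm which class contains $f$.

\begin{corollary}\label{cor:classes}
Let $\eps>0$ and $p=0$.
\begin{enumerate}
\item[(i)] Suppose that $f(x+d)\le f(x)+\nabla f(x)^\top d+L_\nu\norm d^{1+\nu}$ for all $x,d$, where $0<\nu\le1$. Then the number of iterations is at most $16(\Delta+16\delta)(4L_\nu)^{1/\nu}\eps^{-(1+\nu)/\nu}$.
\item[(ii)] Suppose that $f$ is twice continuously differentiable and satisfies the generalized smoothness condition \cite{gensmooth} $\norm{\nabla^2f}\le L_0+L_1\norm{\nabla f}^\alpha$, where $0\le\alpha\le2$. Then the number of iterations is at most $32(\Delta+16\delta)(L_0\eps^{-2}+4L_1\eps^{\alpha-2})$.
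\item[(iii)] If $\{f\le f(x_0)\}$ is bounded, the run terminates. If $\nabla f$ is also locally Lipschitz, then the run with $p=2$ and $\eps=0$ satisfies $\sum_k\norm{g_k}^2<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $g=\nabla f(x)$. In case (i), $r(x)\ge(\norm g/(4L_\nu))^{1/\nu}$.

In case (ii), put $\ell=L_0+L_1(2\norm g)^\alpha$. Along a ray from $x$, the Hessian norm is at most $\ell$ until the gradient norm first reaches $2\norm g$. This cannot happen before distance $\norm g/\ell$. Hence $r(x)\ge\norm g/(2\ell)$, and $1/\sigma(x)\le8(L_0\eps^{-2}+4L_1\eps^{\alpha-2})$ on $S_\eps$.

In case (iii), $\nabla f$ is uniformly continuous on the closed unit neighborhood of the sublevel set, so $\sigma_\eps>0$. If $\nabla f$ is locally Lipschitz, it has a Lipschitz constant $L'>0$ and a norm bound $G$ on this compact set. Then $r(x)\ge\min\{1,\norm g/(2L')\}$, and $\sigma(x)/\norm g^2\ge\min\{1/(4G),1/(8L')\}$ on $S_0$.

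Theorem~\ref{thm:main} now gives each claim.
\end{proof}

\section{Acceleration Under H\"older Continuous Hessians}\label{sec:acc}

Proposition~\ref{prop:tau} and Lemma~\ref{lem:blocks} require nothing from a step whose target is too large. We can therefore use a step rule that meets larger targets on smoother functions. In this section $p=0$ and $\eps>0$.

For a polygonal path with vertices $w_0,\dots,w_s$, the trapezoidal estimate of $f(w_0)-f(w_s)$ is
\[
\mathcal T(w_0,\dots,w_s)=-\frac12\sum_{i=1}^s\bigl(\nabla f(w_{i-1})+\nabla f(w_i)\bigr)^\top(w_i-w_{i-1}).
\]
It is exact for quadratic functions. Algorithm~\ref{alg:momentum} uses it to assess heavy-ball steps with momentum coefficient one, the iteration studied in \cite{heavyball}.

\begin{algorithm}[ht]
\caption{Momentum Step With a Target Decrease}\label{alg:momentum}
\KwIn{$x$, $q>0$, $\eps>0$}
\For{$N=1,2,4,\dots$}{
 $h\gets q/(N\eps)$, \ $\ell\gets q/h^2$, \ $y_0\gets x$, \ $v_0\gets0$\;
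 \For{$i=0,\dots,6N-1$}{
  $u_i\gets\nabla f(y_i)$, \ $v_{i+1}\gets v_i-u_i/\ell$\;
  \lIf{$\norm{v_{i+1}}>3h$}{\textbf{break}}
  $y_{i+1}\gets y_i+v_{i+1}$\;
 }
 \eIf{the inner loop was broken at index $i$}{
  $w\gets y_i-\min\{1/\ell,\,4h/\norm{u_i}\}\,u_i$\;
  \lIf{$\mathcal T(y_0,\dots,y_i,w)\ge2q$}{\Return{$w$}}
 }{
  $w\gets\frac1{6N}\sum_{i=0}^{6N-1}y_i$\;
  End the whole run if $\norm{\nabla f(w)}\le\eps$, and otherwise \Return{$w$}\;
 }
}
\end{algorithm}

The proof of the next lemma is given in Appendix~\ref{app:momentum}.

\begin{lemma}\label{lem:momentum}
Under Assumption~\ref{ass:smooth}, Algorithm~\ref{alg:momentum} uses at most $14+28\sqrt{Lq}/\eps$ gradients. Suppose also that, for some $H>0$ and $0<\nu\le1$,
\begin{equation}\label{eq:holder}
\norm{\nabla^2f(x)-\nabla^2f(y)}\le H\norm{x-y}^\nu\qquad\text{for all }x,y.
\end{equation}
Then $\tau_*=\frac{\eps}{22}\bigl(\frac{\eps}{44H}\bigr)^{1/(1+\nu)}$ is safe.
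\end{lemma}

\begin{theorem}\label{thm:acc}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:smooth} and condition \eqref{eq:holder} hold. Then Algorithm~\ref{alg:main} with $p=0$ and Algorithm~\ref{alg:momentum} finds an $\eps$-stationary point using at most
\[
C(\Delta+\delta)\Bigl(L^{\frac12}H^{\frac1{2+2\nu}}\eps^{-\frac{4+3\nu}{2+2\nu}}+H^{\frac1{1+\nu}}\eps^{-\frac{2+\nu}{1+\nu}}\Bigr)+\cO(\eps^{-1})
\]
function and gradient evaluations. Here $C$ is universal, and the last term refers to $\eps\to0$ with the problem and $\tau_{\mathrm{in}}$ fixed.
\end{theorem}

\begin{proof}
Take $\tau_*$ from Lemma~\ref{lem:momentum}. By Lemma~\ref{lem:blocks}, each value of $\tau$ is used in at most $(2\Delta+16\delta)/\tau$ iterations. By Proposition~\ref{prop:tau}, these values satisfy $\sum1/\tau\le4/\tau_*$ and $\sum\tau^{-1/2}\le5\tau_*^{-1/2}$. The number of gradients used by the iterations is therefore at most
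\[
(2\Delta+16\delta)\sum_\tau\Bigl(\frac{14}\tau+\frac{28}\eps\sqrt{\frac L\tau}\Bigr)
\le(2\Delta+16\delta)\Bigl(\frac{56}{\tau_*}+\frac{140}\eps\sqrt{\frac L{\tau_*}}\Bigr).
\]
This gives the first two terms.

By \eqref{eq:extra}, there are $\cO(\log(1/\eps))$ other trials, including a possible final one that ends the run. They use each value of $\tau$ at most twice, and all these values are at most $\overline\tau$. Together they cost $\cO(\log(1/\eps)+\sqrt{L\overline\tau}/\eps)$ gradients, and $\overline\tau$ does not depend on $\eps$. Finally, each trial uses at most one function value.
\end{proof}

The first term dominates as $\eps\to0$. It is the exact-value rate of \cite{heavyball}, with $\Delta+\delta$ in place of $\Delta$. The algorithm is not given $L$, $H$, $\nu$, or $\Delta$.

\section{Optimal Dependence on the Noise Level}\label{sec:noise}

The noise can exceed the gap, for example after a warm start or when $f$ contains a large constant. We now determine how far the term $\delta$ in Theorem~\ref{thm:main} can be reduced in this regime.

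An algorithm in this section receives only $x_0$, $\feps$, $\eps>0$, and the oracle. Its \emph{cost} is the number of gradient evaluations up to and including the first one at an $\eps$-stationary point. The lower bounds thus allow unlimited function evaluations.

\begin{theorem}\label{thm:noise}
Fix $0<\feps\le1/2$ and a nondecreasing function $\Psi\colon(0,\infty)\to[1,\infty)$. The following statements are equivalent, where $C$ denotes some constant independent of the instance and of $\eps$.
\begin{enumerate}
\item[(a)] The sum $Z=\sum_{j\ge1}1/\Psi(2^j)$ is finite.
\item[(b)] Some deterministic algorithm has cost at most $C\Delta\Psi(\delta/\Delta)/\sigma_\eps$ whenever $\sigma_\eps>0$.
\item[(c)] Some deterministic algorithm has cost at most $CL\Delta\Psi(\delta/\Delta)\eps^{-2}$ whenever Assumption~\ref{ass:smooth} holds.
\item[(d)] Some randomized algorithm meets the bound in (b) with probability at least $1/2$ on each instance.
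\end{enumerate}
\end{theorem}

\begin{proof}
Statement (b) implies (d) trivially and implies (c) by \eqref{eq:sigmaL}. Appendix~\ref{app:lower} shows that each of (c) and (d) implies (a). Here we prove that (a) implies (b).

Put $\kappa=\feps/(1-\feps)\le1$ and $G_j=2^{-j-1}\kappa\max(1,|\of(x_0)|)$. Run $0$ is the method of Theorem~\ref{thm:main}(i). Run $j\ge1$ consists of passes of length $s=1,2,4,\dots$. Each pass starts at $x_0$ and takes $s$ consecutive steps of Algorithm~\ref{alg:step} with $q=G_j/s$, without any test.

Assign time $i$ to the $i$th iteration of run $0$, and time $i\Psi(2^j)$ to the $i$th step of run $j$. Execute them in order of time, and stop at the first $\eps$-stationary point. At most $1+(1+Z)t$ gradients have been evaluated by time $t$.

If $\delta\le16\Delta$, run $0$ succeeds by time $1028\Delta/\sigma_\eps$. Suppose instead that $\delta>16\Delta$, and put $A=\max(1,|f(x_0)|)$. We have
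\[
\kappa A\le\delta\le\kappa A+\Delta,\qquad A/2\le\max(1,|\of(x_0)|)\le3A/2.
\]
Hence $\delta/8\le G_0\le\delta$ and $G_1>\Delta$. Choose $j\ge1$ with $\Delta<G_j\le2\Delta$. Then $2^j\le\delta/\Delta$.

The first pass of run $j$ with $G_j/s\le\sigma_\eps$ meets an $\eps$-stationary point. Otherwise, Lemma~\ref{lem:step} would decrease $f$ by $G_j>\Delta$. Since $G_j>\Delta\ge\sigma_\eps$, this pass has $s<2G_j/\sigma_\eps$. Run $j$ therefore succeeds within $8\Delta/\sigma_\eps$ steps, that is, by time $8\Delta\Psi(\delta/\Delta)/\sigma_\eps$. Both cases give (b) with $C=1029(1+Z)$.
\end{proof}

For example, $\Psi(\rho)=\ln^{1+s}(\mathrm e+\rho)$ satisfies (a) for every $s>0$, while $\Psi(\rho)=\ln(\mathrm e+\rho)$ does not. The quadratic dependence on the noise in \eqref{eq:old} can thus be made almost logarithmic, but not logarithmic. It is essential here that $L$ is unknown, since gradient descent with step $1/L$ is unaffected by the noise.

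\section{Practical Choices of Algorithmic Variables}\label{sec:practical}

\paragraph{Approximate Hessian:}
Any BFGS or L-BFGS matrix built from a positive definite initial matrix and pairs of positive curvature is admissible in Algorithm~\ref{alg:step}. The cautious selection and diagonal shift used in \cite{hmt} to enforce spectral bounds are not needed for Theorem~\ref{thm:main}.

\paragraph{Unregularized Steps:}
Before calling $\Step$ in the main loop, one may evaluate any candidate $y$, such as $x-B^{-1}\nabla f(x)$, and use it if $D(z,y)-E(z,y)\ge P+q$. Such a trial is confirmed immediately, so the proofs of Proposition~\ref{prop:tau} and Lemma~\ref{lem:blocks} are unchanged. This allows full quasi-Newton steps when their progress is visible, at the cost of one more function value per trial.

\section{Conclusion}\label{sec:conclusion}

A cumulative decrease test recovers the worst-case stationarity bounds of backtracking under persistent function-value errors, with the gap $\Delta$ replaced by $\cO(\Delta+\delta)$. It needs neither global smoothness nor spectral bounds, and it supports accelerated steps. When the noise exceeds the gap, a summability condition describes exactly which overheads are attainable.

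Our results are theoretical, and the method has not been tested numerically. Its behavior with inexact gradients and its local convergence rate remain to be studied.

\appendix

\section{Proof of Lemma~\ref{lem:momentum}}\label{app:momentum}

\begin{proof}
We use the identities $\ell h^2=q$, $\ell h=N\eps$, and $\ell=N^2\eps^2/q$.

\emph{Cost.} We show that a pass with $\ell\ge L$ is the last one. This is clear if the inner loop is not broken. Suppose that it is broken at index $i$. Then $\norm{v_i}\le3h<\norm{v_{i+1}}$, so $u_i\ne0$. Since $u_{s-1}+u_s=\ell(v_{s-1}-v_{s+1})$ and $v_0=0$,
\[
\mathcal T(y_0,\dots,y_i)=\frac\ell2\sum_{s=1}^i(v_{s+1}-v_{s-1})^\top v_s=\frac\ell2v_{i+1}^\top v_i.
\]
Put $b=\norm{u_i}/\ell=\norm{v_{i+1}-v_i}$ and $t=\norm{w-y_i}=\min\{b,4h\}$. Applying Assumption~\ref{ass:smooth} in both directions gives $(\nabla f(w)-u_i)^\top(w-y_i)\le Lt^2$. Hence $\mathcal T(y_i,w)\ge\ell bt-Lt^2/2\ge\ell bt/2$, and
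\[
\mathcal T(y_0,\dots,y_i,w)\ge\frac\ell2\bigl(v_{i+1}^\top v_i+bt\bigr).
\]
If $b\le4h$, then $t=b$ and $2v_{i+1}^\top v_i\ge\norm{v_{i+1}}^2-b^2$. The right-hand side is then at least $\ell\norm{v_{i+1}}^2/4>2q$. If $b>4h$, then $t=4h$ and $v_{i+1}^\top v_i\ge-3hb$. The right-hand side is then at least $\ell hb/2>2q$. In both cases $w$ is returned.

The last pass thus has $N\le\max\{1,2\sqrt{Lq}/\eps\}$. A pass uses at most $6N+1\le7N$ gradients, including the one at $w$. Summing over the passes gives the stated cost.

\emph{Safety.} Let $q\le\tau_*$, and put $R=22q/\eps$ and $\eta=HR^{1+\nu}\le\eps/44$. In every pass, the path has length at most $6N\cdot3h+4h\le R$. The path and the point $w$ therefore lie in the ball of radius $R$ about $x$. Write $f=Q+e$, where $Q$ is the second-order Taylor polynomial at $x$. By \eqref{eq:holder}, $\norm{\nabla e}\le\eta$ on this ball.

Suppose that $w$ is returned after a break. The trapezoidal estimate is exact for $Q$, and its error for $e$ is at most $2\eta R\le q$. Hence $f(x)-f(w)\ge2q-q=q$.

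Suppose instead that the inner loop is not broken. Since $\nabla Q$ is affine,
\[
\norm{\nabla f(w)}\le\Bigl\lVert\frac1{6N}\sum_{i=0}^{6N-1}u_i\Bigr\rVert+2\eta
=\frac{\ell\norm{v_{6N}}}{6N}+2\eta\le\frac\eps2+\frac\eps{22}<\eps.
\]
The run then ends at an $\eps$-stationary point.
\end{proof}

\section{Proof of the Lower Bounds in Theorem~\ref{thm:noise}}\label{app:lower}

Take $n=1$ and $x_0=0$. Fix $\eps>0$ and put
\[
a=2\eps,\qquad T=\feps/a,\qquad t_i=2^{-i}T.
\]
In the \emph{null run}, the algorithm receives $\of=0$ and $f'=-a$ at every query. Let $Q\subset[0,T)$ consist of its first $N$ gradient queries reduced modulo $T$, or of all of them if there are fewer. Put $N_i=|Q\cap(t_{i+1},t_i)|$, so that $\sum_iN_i\le N$.

For each $j\ge1$, we construct continuously differentiable $T$-periodic functions satisfying
\begin{equation}\label{eq:hard}
f(0)=0,\qquad f'(0)=-a,\qquad f(t_{j+1})=-at_{j+1},\qquad -at_j\le f\le aT.
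\end{equation}
Such a function has $|f|\le\feps$, so $\of\equiv0$ is admissible. It also has $\delta\le2\feps$ and $\Delta\ge2^{-j-1}\feps$. Consequently,
\begin{equation}\label{eq:hardgap}
\Delta\,\Psi(\delta/\Delta)\le at_j\Psi(2^{j+2}).
\end{equation}

\begin{proof}[Proof that (c) implies (a)]
For $1\le j\le N$, define
\[
M_j=\max_{1\le i\le j}2^{i-j}(N_i+1),\qquad
L_j=\frac{32aM_j}{t_j}=32a\max_{1\le i\le j}\frac{N_i+1}{t_i}.
\]
For $b,x\in[0,T]$, let
\[
\psi_b(x)=L_j\dist\bigl(x,\ Q\cup[0,t_{j+1}]\cup[b,T]\bigr).
\]
Suppose that $1\le i\le j$ and $t_i\le b$. The set $Q$ divides $(t_{i+1},t_i)$ into $N_i+1$ intervals of total length $t_i/2$. An interval of length $h$ contributes at least $L_jh^2/4$ to the integral of $\psi_b$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tents}
\int_{t_{i+1}}^{t_i}\psi_b\ge\frac{L_jt_i^2}{16(N_i+1)}\ge at_{i-1}.
\end{equation}
The integral $\int_0^T\psi_b$ is continuous in $b$. It vanishes at $b=0$, and it is at least $aT$ at $b=T$ by \eqref{eq:tents} with $i=1$. Choose $b$ so that it equals $aT$, and extend
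\[
f(x)=-ax+\int_0^x\psi_b
\]
periodically. Since $f(T)=0$ and $\psi_b(0)=\psi_b(T)=0$, the derivative of the extension is $L_j$-Lipschitz.

On $[0,T]$ we have $-ax\le f(x)\le aT$, with equality on the left for $x\le t_{j+1}$. For $x\ge b$, we have $f(x)=a(T-x)\ge0$. For $t_j\le x<b$, choose $1\le i\le j$ with $t_i\le x\le t_{i-1}$. Then \eqref{eq:tents} gives $f(x)\ge0$. Thus \eqref{eq:hard} holds.

Because $f'=-a$ on $Q+T\mathbb Z$, the run on $f$ agrees with the null run through its first $N$ gradient queries. None of them is $\eps$-stationary. Statement (c) and \eqref{eq:hardgap} give
\[
N\le CL_jat_j\Psi(2^{j+2})\eps^{-2}=128CM_j\Psi(2^{j+2}).
\]
Moreover, $\sum_{j=1}^NM_j\le2\sum_{i=1}^N(N_i+1)\le4N$. Therefore $\sum_{j=1}^N1/\Psi(2^{j+2})\le512C$ for every $N$, which proves (a).
\end{proof}

\begin{proof}[Proof that (d) implies (a)]
Fix $J$, and take an integer $N\ge8000C\Psi(2^{J+2})$. For $1\le j\le J$, put
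\[
w=1000C\Psi(2^{j+2})t_j/N\le t_j/8.
\]
Choose $\eta\in(0,w)$ with $2(w-\eta)^2/\eta=T$. For $U\in[t_{j+1}+w,\,t_j-w]$, define
\[
\phi(x)=a\max\Bigl\{1,\frac{w^2}{(\dist(x,U+T\mathbb Z)+\eta)^2}\Bigr\},\qquad
f(x)=\int_0^x(\phi-2a).
\]
The function $\phi-a$ is nonnegative, and it vanishes on $[0,T]$ outside $(U-w,U+w)$. Its integral over one period is $2a(w-\eta)^2/\eta=aT$. Hence $f$ is periodic and satisfies \eqref{eq:hard}.

We next bound $\sigma_\eps$. If $|f'(x)|=|\phi(x)-2a|>a/2$, then $|f'(x)|\ge\phi(x)/5$. The function $\phi^{-1/2}$ is Lipschitz with constant $1/(w\sqrt a)$. For $|d|\le\frac w{50}\sqrt{a/\phi(x)}$, its relative change is therefore at most $1/50$, which gives
\[
|f'(x+d)-f'(x)|\le\phi(x)/20\le|f'(x)|/4.
\]
Thus $r(x)\ge\frac w{50}\sqrt{a/\phi(x)}$, and $\phi\ge a$ yields $\sigma_\eps\ge aw/1000$. By \eqref{eq:hardgap} and the choice of $w$, the bound in (b) is at most $N$.

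Now draw $U$ uniformly, independently of the algorithm's randomness. Success within $N$ gradient queries requires a point of $Q$ in $(U-w,U+w)$, since the algorithm otherwise follows the null run. The variable $U$ ranges over an interval of length at least $t_j/4$. Statement (d) and a union bound give
\[
\frac12\le\frac{8w}{t_j}\,\mathbb E[N_j]=8000C\Psi(2^{j+2})\frac{\mathbb E[N_j]}N.
\]
The null run does not depend on $j$, and $\sum_jN_j\le N$. Hence $\sum_{j=1}^J1/\Psi(2^{j+2})\le16000C$ for every $J$, which proves (a).
\end{proof}

\end{document}
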